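\documentclass[12pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Exact Price of Anarchy and a Polynomial-Time 2-Approximation for the Binary-Preference Capacitated Selfish Replication Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the binary-preference capacitated selfish replication (CSR) game on undirected networks, in which each player caches one of $k\ge2$ resources and all players request all resources at the same rate. Etesami and Ba\c{s}ar proved that the price of anarchy of pure Nash equilibria is at most $3$. We show that its worst-case value is exactly $2-\frac{1}{k-1}$ for every $k$, with or without edge lengths. We then give a distributed algorithm for $n$ players which, from any initial allocation, reaches an allocation of at most twice the optimal cost after at most $n^2$ best responses. The best previous polynomial-time factor was $3$. We also show that a factor of $1+\frac1e-\eta$ is NP-hard to achieve for any $\eta>0$ and a suitable constant $k$, and that the worst-case price of anarchy over all $k$ becomes exactly $3$ when caches may differ in size.
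\end{abstract}

\section{Introduction}
A node of a peer-to-peer or content delivery network can store only a small part of the data that it needs, and must fetch the rest from other nodes. When the nodes have different owners, each fills its cache so as to reduce its own access cost. The resulting loss of efficiency is measured by the \textit{price of anarchy (PoA)} \cite{KP}, the ratio between the total cost of the worst Nash equilibrium and that of an optimal allocation.

Selfish replication was studied without capacity constraints in \cite{Chun}, and with them in \cite{Gopal}, where it was shown that pure Nash equilibria exist on undirected networks with binary preferences. Etesami and Ba\c{s}ar \cite{EB15,EB17} considered the case in which all players are equally interested in all $k$ resources. They bounded the price of anarchy by $3$ and gave instances on which it approaches $2$ as $k$ grows. For every fixed $\epsilon>1$, they also gave best response dynamics that reach a $(2\epsilon+1)$-approximation of the optimum in quasi-polynomial time. The same stable allocations had been studied as outcomes of a coloring protocol by Ko and Rubenstein \cite{KR}, who proved a factor-$3$ guarantee for individual nodes.

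Minimizing the total cost is a special case of metric data placement \cite{BRS}, for which a $(1+2e)$-approximation was recently obtained in \cite{E26}. For request rates that depend on the node but not on the resource, Etesami \cite{E20} gave a polynomial-time $3$-approximation, and showed for $k\ge 3$ that a factor better than $1+\frac{1}{102k^2}$ is NP-hard to achieve. To our knowledge, $3$ has remained the best bound for the model of \cite{EB15}, both on the price of anarchy and on the approximation factor; see \cite[Table~1]{E26} for the latter.

In this paper we improve both bounds for that model. Our main result is that the worst-case price of anarchy equals $2-\frac1{k-1}$ for every $k\ge2$, so the instances of \cite{EB15} are in fact extremal. The same proof lowers the guarantee of the dynamics of \cite{EB15} from $2\epsilon+1$ to less than $2\epsilon$. We next show that if each player remembers a single number, at most $n^2$ best responses suffice to come within a factor of $2$ of the optimum. We complement these results by showing that unequal cache sizes raise the worst-case price of anarchy to $3$, and that no polynomial-time algorithm achieves a constant factor below $1+\frac1e$ for all $k$ unless $\mathrm{P}=\mathrm{NP}$.

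The proof in \cite{EB15} bounds the cost of each player separately. We instead move cost between players by fictitious payments, which cancel in the total. Their form is borrowed from facility location, in particular from the radii of Mettu and Plaxton \cite{MP} and the contributions of Jain, Mahdian, and Saberi \cite{JMS}. The numbers remembered in our algorithm behave like the prices of an ascending auction, as in \cite{FKL}.

Section~\ref{sec:model} describes the game and recalls what is known about it. Section~\ref{sec:poa} determines the price of anarchy. Section~\ref{sec:alg} presents the algorithm and the hardness result, and Section~\ref{sec:conclusion} lists the questions that remain.

\textbf{Notations}: We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. The network $\mathcal G=([n],\mathcal E)$ is connected and undirected, with positive edge lengths. It is \textit{unweighted} if all lengths equal $1$, which is the setting of \cite{EB15}. The shortest-path distance is $d(i,j)$, the diameter is $D$, and $B(i,r)=\{j: d(i,j)\le r\}$. An optimal allocation is denoted by $P^o$. Nash equilibrium (NE) always means pure Nash equilibrium.

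\section{Problem Formulation and Existing Results}\label{sec:model}

\subsection{CSR Game Model}
The players are the nodes of $\mathcal G$, and $O=\{o_1,\ldots,o_k\}$ is a set of $k\ge2$ resources. In an allocation $P=(P_1,\ldots,P_n)$, player $i$ holds the resource $P_i\in O$. Let $\delta_i(o)$ be the distance from $i$ to the nearest holder of $o$, so that $\delta_i(P_i)=0$. As in \cite{EB15}, we set $\delta_i(o)=D+1$ if nobody holds $o$. The cost of player $i$ and the total cost are
\[
C_i(P)=\sum_{o\in O}\delta_i(o),\qquad C(P)=\sum_{i=1}^nC_i(P).
\]
The \textit{radius} and the \textit{resource-radius} of player $i$ are, respectively,
\[
r_i=\min\{d(i,j): j\ne i,\ P_j=P_i\},\qquad \gamma_i=\max_{o\in O}\delta_i(o).
\]
If $i$ is the only holder of $P_i$, we set $r_i=D+1$. (The value $D$ is used in \cite{EB15}. This choice affects neither the costs nor the equilibria, and ours makes Lemma~\ref{lem:basic}(ii) exact.)

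\begin{remark}
If $n<k$, some resource is always missing, and a player who shares her resource with another gains by switching to a missing one. In every NE the players therefore hold distinct resources, which is optimal. We assume $n\ge k$ from now on.
\end{remark}

For each $i$, list the players in order of nondecreasing distance from $i$, starting with $i$ herself. Let $N_i$ consist of the first $k$ of them, and let $0=a_0(i)\le a_1(i)\le\cdots\le a_{k-1}(i)$ be their distances from $i$. Define
\[
L_i=\sum_{t=0}^{k-1}a_t(i),\qquad \rho_i=a_{k-1}(i).
\]
These quantities do not depend on the allocation.

\begin{lemma}\label{lem:basic}
The following hold for every allocation $P$.
\begin{enumerate}[(i)]
\item $\gamma_j\le\gamma_i+d(i,j)$ for all $i,j$.
\item If $i$ switches to $o\ne P_i$, her cost decreases by $\delta_i(o)-r_i$ and her new radius is $\delta_i(o)$. Hence $P$ is a NE if and only if $\gamma_i\le r_i$ for all $i$.
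\item $C_i(P)\ge L_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\delta_j(o)\le\delta_i(o)+d(i,j)$ for every $o$, missing or not, which gives (i). In (ii), the player stops paying $\delta_i(o)$ for $o$ and starts paying $r_i$ for $P_i$, and her other costs are unchanged. For (iii), distinct resources are fetched from distinct players, and a missing resource costs more than the distance to any player. Thus $C_i(P)$ is at least the sum of the distances from $i$ to some $k$ distinct players.
\end{proof}

We will use two relaxations of the equilibrium condition.

\begin{definition}
For $\epsilon\ge1$, an allocation $P$ is \textit{$\epsilon$-stable} if $\gamma_i\le\epsilon r_i$ for all $i$. It is \textit{weakly stable} if $d(i,j)\ge\min\{\gamma_i,\gamma_j\}$ whenever $i\neq j$ and $P_i=P_j$.
\end{definition}

The equilibria are exactly the $1$-stable allocations. They are also the allocations obtained by replacing the minimum with a maximum in the second condition. In particular, every NE is weakly stable.

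\subsection{Known Bounds}
For $\epsilon>1$, the \textit{$\epsilon$-best response algorithm} of \cite{EB15} repeatedly chooses a player who can multiply her radius by at least $\epsilon$ and has her play a best response.

\begin{theorem}[\cite{EB15}]\label{thm:old}
On unweighted networks, the CSR game has price of anarchy at most $3$, and the $\epsilon$-best response algorithm stops within $\mathcal O(n^2D^{\log_\epsilon n})$ steps at an allocation of cost at most $(2\epsilon+1)C(P^o)$.
\end{theorem}

The argument behind the factor $3$ needs only weak stability. We record it in that form for later use.

\begin{lemma}\label{lem:three}
If $P$ is weakly stable, then $C_i(P)\le3L_i$ for every $i$.
\end{lemma}
\begin{proof}
Let $j_0,\ldots,j_{k-1}$ be the members of $N_i$ in order. If their resources are distinct, then $C_i(P)\le L_i$. Otherwise, let $t$ be the least index such that $P_{j_t}=P_{j_s}$ for some $s<t$. One of $j_s,j_t$ has resource-radius at most $d(j_s,j_t)\le2a_t(i)$, so $\gamma_i\le3a_t(i)$ by Lemma~\ref{lem:basic}(i). Since $j_0,\ldots,j_{t-1}$ hold distinct resources,
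\[
C_i(P)\le a_0(i)+\cdots+a_{t-1}(i)+3(k-t)a_t(i)\le3L_i.\qedhere
\]
\end{proof}

\section{Price of Anarchy for the CSR Game}\label{sec:poa}

We now prove our main result. Its upper bound covers all $\epsilon$-stable allocations.

\begin{theorem}\label{thm:poa}
For every $\epsilon\ge1$, every $\epsilon$-stable allocation $P$ of the CSR game with unit caches and $k\ge2$ resources satisfies
\begin{equation}\label{eq:main}
C(P)\le\epsilon\sum_{i=1}^n(2L_i-\rho_i)\le\epsilon\Big(2-\frac1{k-1}\Big)C(P^o).
\end{equation}
For each $k\ge2$, the supremum of the price of anarchy over all networks, and also over all unweighted networks, is exactly $2-\frac1{k-1}$.
\end{theorem}
\begin{proof}
For every ordered pair $(i,j)$, including $i=j$, imagine that $i$ pays $j$ the amount
\[
p_{ij}=\big(\gamma_j-2\epsilon\,d(i,j)\big)_+ .
\]
The total expense of player $i$ on resource $o$ is then
\begin{equation}\label{eq:F}
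F_i(o)=\delta_i(o)+\sum_{j:\,P_j=o}p_{ij}.
\end{equation}
We bound each player's expenses from above and her income from below.

First, we claim that $F_i(o)\le\gamma_i$ for all $i$ and $o$. If $j\ne j'$ both hold $o$, then $\epsilon$-stability gives
\[
\gamma_j+\gamma_{j'}\le2\epsilon\,d(j,j')\le2\epsilon\,d(i,j)+2\epsilon\,d(i,j'),
\]
so $p_{ij}$ and $p_{ij'}$ cannot both be positive. Thus $i$ makes a positive payment to at most one holder of $o$. If she pays none, then $F_i(o)=\delta_i(o)\le\gamma_i$. If she pays $j$, then, because $\epsilon\ge1$,
\begin{equation}\label{eq:one}
F_i(o)\le d(i,j)+\gamma_j-2\epsilon\,d(i,j)\le\gamma_j-\epsilon\,d(i,j),
\end{equation}
which is at most $\gamma_i$ by Lemma~\ref{lem:basic}(i).

Second, we claim that for each $i$ some resource $o$ has $F_i(o)\le\epsilon\rho_i$. If the $k$ members of $N_i$ hold distinct resources, then $\gamma_i\le\rho_i$, and by the first claim any resource will do. Otherwise, let $o$ be held by two members of $N_i$. If $i$ pays no holder of $o$, then $F_i(o)=\delta_i(o)\le\rho_i$. If she pays the holder $j$, then at least one of those two members, say $y$, differs from $j$. Therefore
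\[
\gamma_j\le\epsilon\,d(j,y)\le\epsilon\,d(i,j)+\epsilon\rho_i,
\]
and \eqref{eq:one} gives $F_i(o)\le\epsilon\rho_i$.

For each player, apply the second claim to one resource and the first claim to the other $k-1$. Summing \eqref{eq:F} over all players and resources, we obtain
\begin{equation}\label{eq:expense}
C(P)+\sum_{i,j}p_{ij}\le\sum_{i=1}^n\big((k-1)\gamma_i+\epsilon\rho_i\big).
\end{equation}
On the other hand, counting only what $j$ receives from the first $k-1$ members of $N_j$,
\begin{equation}\label{eq:income}
\sum_{i=1}^np_{ij}\ge\sum_{t=0}^{k-2}\big(\gamma_j-2\epsilon\,a_t(j)\big)=(k-1)\gamma_j-2\epsilon(L_j-\rho_j).
\end{equation}
Sum \eqref{eq:income} over $j$ and subtract the result from \eqref{eq:expense}. The payments and the resource-radii cancel, leaving the first inequality of \eqref{eq:main}. The second follows from $\rho_i\ge L_i/(k-1)$ and Lemma~\ref{lem:basic}(iii).

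With $\epsilon=1$, this shows that the price of anarchy is at most $2-\frac1{k-1}$. The matching lower bound is trivial for $k=2$. For $k\ge3$ it is given by Example~\ref{ex:tight} below.
\end{proof}

For $\epsilon=1$, the next example is a variant of \cite[Example~1]{EB15}, whose cost ratio has the same limit.

\begin{example}\label{ex:tight}
Fix $k\ge3$ and $\epsilon\ge1$. Take disjoint sets $A$, $Z$, and $I$ with $k-1$, $k-2$, and $M\ge2$ nodes, respectively. Join each node of $A$ to each node of $I$ by an edge of length $1$, and to each node of $Z$ by an edge of length $2\epsilon-1$. Let all of $A$ hold $o_1$, let all of $I$ hold $o_2$, and let the nodes of $Z$ hold $o_3,\ldots,o_k$.

The nodes of $A\cup I$ have radius $2$ and resource-radius at most $2\epsilon$, and those of $Z$ have radius $D+1$. So the allocation is $\epsilon$-stable, and each node of $I$ has cost $1+2\epsilon(k-2)$. If instead the nodes of $A$ hold $o_2,\ldots,o_k$ and all others hold $o_1$, each node of $I$ has cost $k-1$. In both allocations the cost of $A\cup Z$ is bounded independently of $M$. As $M\to\infty$, the ratio of the total costs thus tends to
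\[
\frac{1+2\epsilon(k-2)}{k-1}.
\]
For $\epsilon=1$, the network is unweighted, the first allocation is a NE, and the limit is $2-\frac1{k-1}$. For general $\epsilon$, the limit tends to $2\epsilon$ as $k\to\infty$, so \eqref{eq:main} is asymptotically tight.
\end{example}

When the $\epsilon$-best response algorithm stops, Lemma~\ref{lem:basic}(ii) shows that $\gamma_i<\epsilon r_i$ for every $i$. This sharpens the second guarantee of Theorem~\ref{thm:old}.

\begin{corollary}
With the radius as defined in Section~\ref{sec:model}, the $\epsilon$-best response algorithm returns an allocation of cost at most $\epsilon\big(2-\frac1{k-1}\big)C(P^o)$.
\end{corollary}

If edge lengths are allowed, the constant in Theorem~\ref{thm:poa} cannot be lowered even by choosing the best equilibrium.

\begin{example}\label{ex:pos}
Fix $k\ge3$ and $0<\eta<\frac12$. Take a clique $Q$ of $k-1$ nodes with edges of length $1$, a set $A$ of $k-1$ nodes, and a set $I$ of $M$ nodes. Join each node of $A$ to all of $Q$ by edges of length $1+\eta$, and to all of $I$ by edges of length $1+2\eta$. Consider any NE.

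For $i\in Q$, the ball $B(i,1)=Q$ misses a resource, so $r_i\ge\gamma_i>1$. Hence $Q$ holds $k-1$ distinct resources. If some $i\in A$ held one of them, then $B(i,1+\eta)=Q\cup\{i\}$ would miss a resource, giving $\gamma_i>1+\eta=r_i$. So all of $A$ holds the one remaining resource, and each node of $I$ has cost at least $2k-3$.

If instead the nodes of $A$ hold $o_2,\ldots,o_k$ and all others hold $o_1$, each node of $I$ has cost $(1+2\eta)(k-1)$. Letting $M\to\infty$ and then $\eta\to0$, the ratio of the cheapest NE to the optimum approaches $2-\frac1{k-1}$.
\end{example}

We close this section with larger caches. Suppose that player $i$ stores $u_i$ distinct resources, where $1\le u_i\le k$ and $\sum_iu_i\ge k$, and that costs are defined as before. It was remarked in \cite{EB15} that the bound of $3$ extends to this setting. Whether it can be improved depends on the cache sizes.

\begin{theorem}\label{thm:caches}
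If all caches have the same size $u<k$, the price of anarchy is at most $2-\frac1{k-u}$. Its supremum over all networks, all $k$, and all cache sizes is exactly $3$, even for unweighted networks.
\end{theorem}
\begin{proof}
Following \cite{Gopal}, replace player $i$ by $u_i$ copies at mutual distance $0$, each holding one of her resources. Every copy of $i$ has cost $C_i(P)$. Let $L_i$ and $\rho_i$ now denote the values shared by these copies. In a NE no player gains by exchanging a single resource, so the allocation of the copies is $1$-stable. The proofs of Lemmas~\ref{lem:basic} and~\ref{lem:three} and of \eqref{eq:main} remain valid when distinct players may be at distance $0$.

Lemmas~\ref{lem:basic}(iii) and~\ref{lem:three} give $C_i(P)\le3L_i\le3C_i(P^o)$ for every NE $P$, so the price of anarchy is at most $3$. If all $u_i$ equal $u$, the first inequality of \eqref{eq:main} reads $uC(P)\le u\sum_i(2L_i-\rho_i)$. The sum defining $L_i$ then has at most $k-u$ nonzero terms. Thus $\rho_i\ge L_i/(k-u)$, which proves the first assertion.

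For the lower bound, let $t\ge3$ and $k=t^3$. Take $t$ servers with caches of size $t^2$. Take also $t^2$ clients and one relay, all with unit caches and all adjacent to every server. Finally, attach to the relay a node $z$ with a cache of size $k-2t^2-1$. All edges have length $1$, so $D=3$. Let all servers hold the same $t^2$ resources, and store each remaining resource exactly once among the other players.

A server pays $2$ for each resource that she drops and saves at most $2$ for each one that she acquires. Any other player pays $D+1$ for each resource that she drops and saves at most $D$ for each one that she acquires. So this allocation is a NE. In it, each client has cost at least $3(k-2t^2-1)$, because she is at distance $3$ from $z$. If instead the servers partition $O$ among themselves, each client has cost at most $k$, and each of the other $t+2$ players has cost at most $3k$. The price of anarchy is therefore at least
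\[
\frac{3t^2(k-2t^2-1)}{k(t^2+3t+6)},
\]
which tends to $3$ as $t\to\infty$.
\end{proof}

\section{Polynomial-Time Approximation Algorithm}\label{sec:alg}

We return to unit caches. Theorem~\ref{thm:poa} does not by itself give a polynomial-time algorithm, since we do not know how to find a NE efficiently on general networks. We show instead that weak stability already guarantees a factor of $2$, and that it can be reached quickly.

\begin{lemma}\label{lem:weak}
If $P$ is weakly stable, then $C(P)\le2\sum_iL_i\le2C(P^o)$.
\end{lemma}
\begin{proof}
Let $p_{ij}=(\gamma_j-2d(i,j))_+$, and define $F_i(o)$ by \eqref{eq:F}. A player may now pay several holders of one resource, but we claim that $F_i(o)\le\gamma_i$ still holds.

This is clear if $i$ pays no holder of $o$. Otherwise, let $j_1,\ldots,j_s$ be the holders of $o$ with $p_{ij_t}>0$, ordered so that $\gamma_{j_1}\ge\cdots\ge\gamma_{j_s}$, and put $b_t=d(i,j_t)$. By Lemma~\ref{lem:basic}(i),
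\[
p_{ij_1}=\gamma_{j_1}-2b_1\le\gamma_i-b_1.
\]
For $t\ge2$, weak stability gives $\gamma_{j_t}\le d(j_{t-1},j_t)\le b_{t-1}+b_t$, and hence
\[
p_{ij_t}=\gamma_{j_t}-2b_t\le b_{t-1}-b_t.
\]
These bounds add up to $\gamma_i-b_s$. Since $\delta_i(o)\le b_s$, the claim follows.

Summing the claim over all $i$ and $o$ gives $C(P)+\sum_{i,j}p_{ij}\le k\sum_i\gamma_i$. Each player $j$ receives at least $k\gamma_j-2L_j$ from the members of $N_j$. Therefore $C(P)\le2\sum_jL_j$, and Lemma~\ref{lem:basic}(iii) completes the proof.
\end{proof}

In the following algorithm, each player remembers the radius that she had just after her last turn. She acts again only when some resource is farther away than this record.

\medskip
{\bf \textit{Record Best Response Algorithm:}} Start from any allocation, with $h_i=0$ for all $i$. While some player $i$ has $\gamma_i>h_i$, choose any such player, let her play a best response, and set $h_i$ to her resulting radius. Ties may be resolved in any way, and the best response may be her current resource.
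\medskip

The rule is distributed: a player needs only her own record and her distance to the nearest other holder of each resource.

\begin{example}\label{ex:alg}
Consider the unweighted path on the nodes $1,2,3$, with $k=2$ and all players initially holding $o_1$. Player $1$ switches to the missing resource $o_2$ and sets $h_1=D+1=3$. Player $2$ is now indifferent between the two resources. Suppose that she takes $o_2$, so that $h_2=1$. Player $3$ keeps $o_1$ and sets $h_3=3$. The resource-radii are now $(2,1,1)$, and the algorithm stops. The output is weakly stable. It is not a NE, because player $1$ would gain by returning to $o_1$.
\end{example}

\begin{theorem}\label{thm:alg}
In the CSR game with unit caches, the record best response algorithm stops after at most $n^2$ steps, and after at most $n(D+1)$ steps on an unweighted network. Its output $\overline P$ has the following properties:
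\begin{enumerate}[(i)]
\item $C(\overline P)\le2C(P^o)$;
\item $C_i(\overline P)\le3C_i(P)$ for every player $i$ and every allocation $P$;
\item no player can reduce her cost by more than half through a unilateral deviation.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(ii), a best response gives player $i$ the radius $\max\{r_i,\gamma_i\}$, where both quantities are evaluated before the step. Since $\gamma_i>h_i$ when she is chosen, her record strictly increases. Its new value lies in $\{d(i,j):j\ne i\}\cup\{D+1\}$. This set has at most $n$ elements, and at most $D+1$ on an unweighted network. The bounds on the number of steps follow.

We claim that, throughout the algorithm,
\begin{equation}\label{eq:invariant}
d(i,j)\ge\min\{h_i,h_j\}\qquad\text{whenever }i\ne j\text{ and }P_i=P_j.
\end{equation}
This holds at the start, when all records are $0$. A step of player $i$ does not affect pairs that exclude her. After the step, every other holder $j$ of her resource satisfies $d(i,j)\ge r_i=h_i$. So \eqref{eq:invariant} is preserved.

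At termination, $\gamma_i\le h_i$ for all $i$, and \eqref{eq:invariant} shows that $\overline P$ is weakly stable. Property (i) is then Lemma~\ref{lem:weak}, and (ii) follows from Lemmas~\ref{lem:three} and~\ref{lem:basic}(iii).

For (iii), we first show that $\gamma_i\le2r_i$. This is clear if $i$ is the only holder of her resource. Otherwise, let $j$ be the nearest other holder. Weak stability gives $\gamma_i\le r_i$ or $\gamma_j\le r_i$, and in the second case $\gamma_i\le2r_i$ by Lemma~\ref{lem:basic}(i). A deviation therefore saves at most $\gamma_i-r_i\le\gamma_i/2\le C_i(\overline P)/2$.
\end{proof}

\begin{corollary}
Given the distances, an allocation as in Theorem~\ref{thm:alg} can be computed with $\mathcal O(n^3)$ operations, and with $\mathcal O(n^2D)$ operations on an unweighted network.
\end{corollary}
\begin{proof}
For each $j$ and $o$, maintain the number of holders of $o$ in $B(j,h_j)$, and for each $j$ maintain how many of her $k$ counts are zero. Player $j$ can act exactly when $h_j\le D$ and one of her counts is zero. Initialization takes $\mathcal O(n^2)$ operations, as $k\le n$. In each step, finding a player, computing her best response, and rebuilding her counts take $\mathcal O(n)$ operations. The counts of each other player are updated in constant time.
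\end{proof}

Our last theorem limits how far the factor $2$ can be lowered. Its proof adapts the covering reductions of Feige \cite{Feige}, Feige et al.\ \cite{FHKS}, and Khot et al.\ \cite{KLMM} to the present cost function.

\begin{theorem}\label{thm:hard}
For every $\eta\in(0,\frac1e)$ there is a constant $k$ such that approximating $C(P^o)$ within a factor of $1+\frac1e-\eta$ is NP-hard, even on unweighted networks with unit caches and $k$ resources.
\end{theorem}
\begin{proof}
We use two published results. First, there is a constant $\psi<1$ for which it is NP-hard to distinguish $3$-colorable $5$-regular graphs (yes-instances) from $5$-regular graphs in which every $3$-coloring properly colors at most a fraction $\psi$ of the edges (no-instances) \cite{FHKS}. Second, if a two-prover one-round game has value at most $1-\beta<1$, then its $\ell$-fold parallel repetition has value at most $c^\ell$, where $c<1$ depends only on $\beta$ and the number of possible answers \cite{Raz}.

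Given a $5$-regular graph $H$, consider the following game. One prover receives a random edge and returns one of its six proper $3$-colorings. The other receives a random endpoint of that edge and returns a color. They win if they agree on that endpoint. On a no-instance the value is at most $(1+\psi)/2$.

Repeat the game $\ell$ times. The questions are now an $\ell$-tuple $v$ of edges and an $\ell$-tuple $w$ of vertices that are incident in every coordinate, which we write as $v\sim w$. Since $H$ is regular, they can be sampled by choosing $w$ uniformly and then $v\sim w$ uniformly. The answer sets are $\Lambda=[6]^\ell$ and $\Sigma=[3]^\ell$. Answers $(a,b)$ win if $\pi_{vw}(a)=b$, where $\pi_{vw}:\Lambda\to\Sigma$ is the surjection that reads off the colors of $w$. On a no-instance the value is at most $\sigma=c^\ell$.

Let $k=6^\ell$. Choose integers $q\ge2$, then $T$, and then $\ell$, depending only on $\eta$, so that $2/k\le\eta/4$ and
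\begin{equation}\label{eq:param}
\Big(1-\frac1q\Big)^q-\frac qT-q^2T^2\sigma\ge\frac1e-\frac\eta4 .
\end{equation}
The network has a \textit{server} $(v,a)$ for each $v$ and each $a\in\Lambda$, and the servers form a clique. For every tuple $(w,v_1,\ldots,v_q,f)$ with $v_1,\ldots,v_q\sim w$ and $f:\Sigma\to[q]$, it has $M$ \textit{clients}. Each of them is adjacent exactly to the servers
\[
\{(v_s,a): s\in[q],\ a\in\Lambda,\ f(\pi_{v_sw}(a))=s\}.
\]
This set is nonempty by surjectivity, so the network is connected. Let $M$ be the least integer for which the number $N$ of clients is at least $4/\eta$ times the number of servers. The construction takes polynomial time.

Suppose that $H$ is a yes-instance, and fix a proper $3$-coloring. Identify $O$ with the $6^\ell$ ways of permuting the three colors separately in each coordinate. Each $o\in O$ then defines answers $a_o(v)$ and $b_o(w)$ that always win, and for each $v$ the map $o\mapsto a_o(v)$ is a bijection onto $\Lambda$. Give resource $o$ to every server $(v,a_o(v))$, and give the clients arbitrary resources. A client of type $(w,v_1,\ldots,v_q,f)$ is adjacent to $(v_s,a_o(v_s))$ for $s=f(b_o(w))$. Hence every player has every resource within distance $1$, and
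\begin{equation}\label{eq:yes}
C(P^o)\le Nk\Big(1+\frac\eta4\Big).
\end{equation}

Now suppose that $H$ is a no-instance, and let $P$ be any allocation. Let $A_o(v)$ be the set of answers $a$ such that $(v,a)$ holds $o$. Choose a resource $o$ and a client type $(w,v_1,\ldots,v_q,f)$ independently and uniformly, and put $S_s=\pi_{v_sw}(A_o(v_s))$. Since $\sum_o|A_o(v)|=k$ for each $v$, we have $\mathbb E|S_s|\le\mathbb E|A_o(v_s)|=1$.

We claim that $S_1,\ldots,S_q$ are pairwise disjoint except with probability at most $q/T+q^2T^2\sigma$. By Markov's inequality, the probability that some $|A_o(v_s)|$ exceeds $T$ is at most $q/T$. Next fix $o$ and $s\ne s'$, and let $\theta$ be the probability that $S_s\cap S_{s'}\ne\emptyset$ while $|A_o(v_s)|,|A_o(v_{s'})|\le T$. Let the first prover answer $v$ with a random element of $A_o(v)$. Let the second answer $w$ by choosing a random $v'\sim w$ and a random $a'\in A_o(v')$, and returning $\pi_{v'w}(a')$. If the required set is empty, the prover answers arbitrarily. This strategy wins with probability at least $\theta/T^2$, so $\theta\le T^2\sigma$. A union bound over $s,s'$ proves the claim.

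The client has a neighbor holding $o$ exactly when $f(b)=s$ for some $s\in[q]$ and $b\in S_s$. The function $f$ is uniform and independent of the sets $S_s$. If these sets are pairwise disjoint, the conditional probability that there is no such neighbor is therefore $(1-1/q)^{Y}$, where $Y=\sum_s|S_s|$. Since $\mathbb EY\le q$, Jensen's inequality gives $\mathbb E(1-1/q)^Y\ge(1-1/q)^q$. By the claim and \eqref{eq:param}, the client has no neighbor holding $o$ with probability at least $\frac1e-\frac\eta4$.

A client whose neighbors miss $m$ resources has cost at least $(k-1)+(m-1)$. Therefore
\begin{equation}\label{eq:no}
C(P)\ge Nk\Big(1+\frac1e-\frac\eta4-\frac2k\Big)\ge Nk\Big(1+\frac1e-\frac\eta2\Big).
\end{equation}
The ratio of the bounds in \eqref{eq:no} and \eqref{eq:yes} exceeds $1+\frac1e-\eta$, which proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the CSR game with unit caches and equal request rates, we have shown that the worst-case price of anarchy is exactly $2-\frac1{k-1}$, and that at most $n^2$ best responses suffice to reach an allocation within a factor of $2$ of the optimum. With unequal caches, the earlier bound of $3$ on the price of anarchy is the best possible constant.

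Three questions remain. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time factor valid for all $k$ lies between $1+\frac1e$ and $2$, and we have not determined it. Example~\ref{ex:pos} shows that, on weighted networks, a constant below $2$ cannot be obtained by selecting a good equilibrium. Our payments also rely on equal request rates, so they do not improve the factor $3$ of \cite{E20} for node-dependent rates. Finally, our algorithm need not stop at an exact NE, and we leave open the complexity of finding one on general networks.

\end{document}
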